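# RESONANCE IN MODEL-AGNOSTIC META-LEARNING AT THE OPTIMAL ADAPTATION LEARNING RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fast adaptability of Model-Agnostic Meta-Learning (MAML) is often attributed to an initialization that lies near the task optima. For mixed linear regression, Zou et al. (2022) support this view at small adaptation learning rates, and they separately derive the rate that minimizes the population risk. We ask where the initialization lies at that optimal rate. First, we show that in high dimension the optimal rate resonates with the feature spectrum, and we derive the exact asymptotics of the distance to the task optima. The result covers sub-gaussian features, any number of inner steps and any number $N\ge2$ of tasks. MAML ends up farther from the task optima than empirical risk minimization (ERM), and its post-adaptation risk is higher too. Second, more data can make this worse. With $K$ samples per task, $d$ features, one inner step and a regularly spaced spectrum, the excess distance of ERM is $O(d/K)$. That of MAML grows like $\sqrt{K/d}$ until $K\asymp d^3$, and it cannot vanish unless $K\gg d^4$. Finally, in fixed dimension, the curve traced by the MAML solution as the rate varies approaches a star with $d$ arms of length of order $\sqrt K$.

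## 1 INTRODUCTION

MAML (Finn et al., 2017) learns an initialization from which a few gradient steps, taken with an adaptation learning rate $\alpha$, solve a new task. A common explanation is that this initialization is close to the solutions of all tasks (Nichol et al., 2018). Zou et al. (2022) give two results on the role of $\alpha$ in mixed linear regression. One is a formula for the rate $\alpha^*_{lim}$ that minimizes the population risk when there are infinitely many tasks. The other states that, for small $\alpha$ and commuting task covariances, MAML is closer to the task optima than ERM. On the basis of a two-dimensional simulation, they also suggest that $\alpha^*_{lim}$ produces the point nearest to all tasks.

Their theorems do not cover this suggestion, because $\alpha^*_{lim}$ need not be small. This leads to two questions: (1) *Is the initialization learned at the optimal rate close to the task optima?* (2) *Do more samples per task bring it closer?*

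Both answers can be negative for a simple reason. The optimal step size matches a weighted mean of the curvatures of the loss, so there are directions in which one step removes almost all of the error. We call this *resonance*. Each task is nearly indifferent to the initialization along its own resonant directions, and sampling makes these directions differ slightly between tasks. In the plane, two such tasks ask for a point on each of two lines that meet at an angle of order $K^{-1/2}$. MAML finds the intersection, which lies at a distance of order $\sqrt K$. Our contributions make this precise:

- We derive the asymptotic distance to the task optima, including its constant, uniformly over all resonant rates (Theorem 1). We show that the optimal rate is resonant, and that ERM beats MAML there even in MAML's own risk (Proposition 1).
- We determine the dependence on the sample size (Corollary 1). With $\tau$ inner steps, the excess distance grows like $(K/d)^{1-1/(2\tau)}$ until $K\asymp d^{2\tau+1}$, and it diverges throughout $d\ll K\ll d^{4\tau}$.
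- We find the limit shape of the trajectory of the MAML solution in fixed dimension (Theorem 2).

## 2 PROBLEM FORMULATION

We use the model of Zou et al. (2022). Task $i\in[N]$ has an optimum $a_i\in\mathbb R^d$, a feature matrix $\Phi_i\in\mathbb R^{K\times d}$ and labels $\Phi_ia_i$. The rows of all feature matrices are independent copies of a random vector $x$. Put
$$\Sigma=\mathbb E\,xx^\top,\qquad H_i=\Phi_i^\top\Phi_i/K .$$
A gradient step of size $\alpha$ on the mean squared error multiplies $w-a_i$ by $I-2\alpha H_i$.

The inner loop takes a fixed number $\tau\ge1$ of steps. The outer loop evaluates the result on features with second moment matrix $H_i'$. We allow either $H_i'=H_i$, or an independent validation set of a common size at least $K$. The main setting of Zou et al. is $\tau=1$ and $H_i'=H_i$.

Write $\langle X_i\rangle=N^{-1}\sum_iX_i$, and let
$$u=1/(2\alpha)$$
be the curvature at which one step is exact. The minimizer of the empirical MAML risk is
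$$w_m(\alpha)=\bar W^{-1}\langle W_ia_i\rangle,\qquad W_i=(H_i-uI)^\tau H_i'(H_i-uI)^\tau,\qquad \bar W=\langle W_i\rangle. \tag{2.1}$$
The ERM solution $w_r=w_m(0)$ is given by the same formula with $W_i=H_i'$. The proofs show that $\bar W$ is invertible with probability tending to one.

**Assumption 1** (Normalization). *The $a_i$ are i.i.d. and independent of the features, with mean $0$ and covariance $\sigma_a^2I$, where $\sigma_a>0$.*

The *average distance under fast adaptation* $\mathcal F_t(w)$ of Zou et al. is the expected squared distance to the optimum of a new task after $t$ steps of size $\eta$ from $w$. Under Assumption 1, this distance and the population risk of MAML are
$$\mathcal F_t(w)=w^\top Q_tw+\sigma_a^2\operatorname{tr}Q_t,\qquad \mathcal L_m(w,\alpha)=w^\top R_\alpha w+\sigma_a^2\operatorname{tr}R_\alpha ,$$
where
$$Q_t=\mathbb E(I-2\eta H_1)^{2t},\qquad R_\alpha=\mathbb E[(I-2\alpha H_1)^\tau H_1'(I-2\alpha H_1)^\tau].$$
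The rate $\alpha^*_{lim}$ minimizes $\operatorname{tr}R_\alpha$. In their main setting it equals $\operatorname{tr}\mathbb EH_1^2/(2\operatorname{tr}\mathbb EH_1^3)$.

The point with the smallest mean squared distance to the training optima is their centroid $\bar a=\langle a_i\rangle$, so we use it as the reference. Let $\mathbb E_a$ denote the average over $a_1,\dots,a_N$ with the training features held fixed.

**Definition 1** (Excess distance and excess risk).
$$\mathcal E_t(w)=\frac{N}{d\sigma_a^2}\,\mathbb E_a[\mathcal F_t(w)-\mathcal F_t(\bar a)],\qquad \mathcal R_\alpha(w)=\frac{N}{d\sigma_a^2}\,\mathbb E_a[\mathcal L_m(w,\alpha)-\mathcal L_m(\bar a,\alpha)].$$

For both algorithms, $w-\bar a=\bar W^{-1}\langle(W_i-\bar W)a_i\rangle$ is uncorrelated with $\bar a$. Hence
$$\mathcal E_t(w)=\tfrac1d\operatorname{tr}(Q_tY),\qquad \mathcal R_\alpha(w)=\tfrac1d\operatorname{tr}(R_\alpha Y), \tag{2.2}$$
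where
$$Y=\bar W^{-1}V\bar W^{-1},\qquad V=\langle(W_i-\bar W)^2\rangle.$$
In particular,
$$\mathbb E_a\mathcal F_0(w)=d\sigma_a^2\Big(1+\frac{1+\mathcal E_0(w)}N\Big). \tag{2.3}$$

**Notation** We set $\gamma=d/K$, $\rho=1-1/N$ and $\bar H=\langle H_i\rangle$. The eigenvalues of $\Sigma$ and $\bar H$, in increasing order, are $\lambda_j$ and $\bar\lambda_j$. Matrix norms are operator norms unless marked otherwise. We write $X\asymp_PX'$ if $X/X'$ and $X'/X$ are both $O_P(1)$.

The next two assumptions concern a sequence of problems with $d\to\infty$. They are not needed in Section 3.2.

**Assumption 2** (Features). *The sub-gaussian norm of $v^\top x$ is bounded uniformly in $d$ and in unit vectors $v$. Moreover, $\sup_{\|M\|\le1}\operatorname{Var}(x^\top Mx)=o(d^2)$.*

**Assumption 3** (Spectrum). *All $\lambda_j$ lie in a fixed interval $J=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$. Their empirical distribution converges weakly to a law with distribution function $F$ and a continuous positive density $\nu$ on $J$.*

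The variance condition is that of Bai & Zhou (2008). Assumption 2 holds, for instance, if $x=\Sigma^{1/2}z$ and $z$ has independent, standardized, uniformly sub-gaussian entries. We call $\alpha$ *resonant* if $u\in J$.

## 3 MAIN RESULTS

We first compute the distance at the optimal rate in high dimension and relate it to the sample size. We then describe the same effect geometrically in fixed dimension.

### 3.1 ON THE DISTANCE AT THE OPTIMAL ADAPTATION LEARNING RATE

In this subsection Assumptions 1–3 hold, $d\to\infty$ and $K/d\to\infty$. The number of tasks $N\ge2$ may be fixed or may vary arbitrarily with $d$. Define
$$b=\frac{\rho u}K\sum_{j=1}^d\lambda_j^3(\lambda_j-u)^{4\tau-2},\qquad c=\frac{\rho u}K\sum_{j=1}^d\lambda_j^2(\lambda_j-u)^{2\tau-2},$$
$$\Psi_k(u)=\frac1d\sum_{j=1}^d\frac{b}{\big(\lambda_j(\lambda_j-u)^{2\tau}+c\big)^k},\qquad k=1,2. \tag{3.1}$$
These quantities are deterministic.

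**Theorem 1.** *Fix $t\ge0$ and $\eta>0$. Uniformly over all resonant $\alpha$,*
$$\mathcal E_t(w_m(\alpha))=\Big[\Big(1-\frac\eta\alpha\Big)^{2t}+o_P(1)\Big]\Psi_2(u),\qquad\text{and}\qquad \frac{\Psi_2(u)}{\gamma}\to\infty. \tag{3.2}$$
*In contrast, $\mathcal E_t(w_r)=O_P(\gamma)$, and the same bound holds for $w_m(\alpha)$ at every fixed non-resonant $\alpha$.*

Appendix B contains the proof. At $t=0$ the bracket is $1+o_P(1)$. Thus, with probability tending to one, MAML is farther from the task optima than ERM at every resonant rate. The same holds after any fixed number of adaptation steps, provided $\alpha$ stays away from $\eta$.

**Remark.** *The limit depends on the features only through the spectrum of $\Sigma$, and it is the same with or without a train-validation split. Since (3.2) is uniform in $\alpha$, it also applies to rates estimated from the data.*

The next result shows that the optimal rates fall under Theorem 1. It also treats adaptation at the training rate, where the leading coefficient in (3.2) vanishes for $t\ge1$. Let $\alpha^*(N,K)$ be any minimizer of the finite-task risk $\mathbb E_a\mathcal L_m(w_m(\alpha),\alpha)$ over the rates at which (2.1) is defined.

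**Proposition 1.** *(a) The equation $\int h^2(h-u)^{2\tau-1}\nu(h)\,dh=0$ has a unique root $u_\infty$, and it lies in the interior of $J$. Both $\alpha^*_{lim}$ and $\alpha^*(N,K)$ converge to $1/(2u_\infty)$, the latter in probability.*

*(b) Uniformly over resonant $\alpha$,*
$$\mathcal R_\alpha(w_m(\alpha))\asymp_P\Psi_1(u),\qquad \gamma\ll\Psi_1(u)\ll1,\qquad \mathcal R_\alpha(w_r)=O_P(\gamma).$$

The proof is in Appendix C. Part (b) has two consequences. The excess risk of MAML tends to zero, so a good validation loss does not rule out a remote initialization. It also tends to zero more slowly than that of ERM. Training by ERM and then adapting at $\alpha^*_{lim}$ therefore gives a lower risk than training by MAML at $\alpha^*_{lim}$.

**Relation to the sample size.** The sum $\Psi_2$ is governed by the eigenvalues within about $\gamma^{1/(2\tau)}$ of $u$, or by the nearest ones if there are none that close. We evaluate it for a regularly spaced spectrum.

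**Corollary 1.** *Let $\lambda_j=F^{-1}((j-\frac12)/d)$, and let $u\to u_0\in(\lambda_-,\lambda_+)$, as is the case at $\alpha^*_{lim}$. Put $\Delta=\min_j|\lambda_j-u|$.*

*(i) If $K\ll d^{2\tau+1}$, then $\mathcal R_\alpha(w_m(\alpha))\asymp_P(d/K)^{1/(2\tau)}$ and*
$$\mathcal E_0(w_m(\alpha))=(C_\tau+o_P(1))\Big(\frac K{\rho d}\Big)^{1-\frac1{2\tau}},\qquad C_\tau=\frac{\nu(u_0)\,\beta_1}{u_0\,\beta_0^{2-1/(2\tau)}}\int_{\mathbb R}\frac{dy}{(1+y^{2\tau})^2}, \tag{3.3}$$
*where $\beta_0=\int h^2(h-u_0)^{2\tau-2}\nu(h)\,dh$ and $\beta_1=\int h^3(h-u_0)^{4\tau-2}\nu(h)\,dh$.*

*(ii) If $K\gtrsim d^{2\tau+1}$, then*
$$\mathcal E_0(w_m(\alpha))\asymp_P\frac1{K(\Delta^{2\tau}+d/K)^2}\gtrsim\frac{d^{4\tau}}K, \tag{3.4}$$
*and the last two expressions have the same order when $\Delta\gtrsim1/d$.*

See Appendix D. The excess distance of ERM vanishes as soon as $K\gg d$. For optimally tuned MAML it diverges whenever $d\ll K\ll d^{4\tau}$. By (2.3), throughout this range and for any fixed $N\ge2$,
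$$\frac{\mathbb E_a\mathcal F_0(w_m(\alpha^*_{lim}))}{\mathbb E_a\mathcal F_0(w_r)}\to\infty\quad\text{in probability}.$$
In regime (i), this ratio tends to one if and only if $N\gg(K/d)^{1-1/(2\tau)}$. So the more samples each task has, the more tasks MAML needs to match ERM.

### 3.2 THE GEOMETRY OF THE MAML TRAJECTORY

Figure 1 of Zou et al. (2022) plots the curve $\alpha\mapsto w_m(\alpha)$. We now find its shape for a fixed task distribution as $K\to\infty$. Let $e_j$ be the unit eigenvectors of $\Sigma$. Put $T_j=\Sigma-\lambda_jI$, $g_{ij}=\sqrt K(H_i-\bar H)e_j$, and
$$\zeta_j=\frac1N\sum_{i=1}^N\|\Sigma^{1/2}T_j^{\tau-1}g_{ij}\|^2,\qquad \xi_j=\frac1N\sum_{i=1}^N a_i^\top\Sigma T_j^{2\tau-1}g_{ij}.$$

**Theorem 2.** *Fix $d,N\ge2$. Suppose that Assumption 1 holds, $a_1$ has a density, $\mathbb E\|x\|^4<\infty$, and $0<\lambda_1<\dots<\lambda_d$. Suppose also that $\Pr(e_j^\top x\ne0,\ x\notin\mathbb Re_j)>0$ for each $j$. As $K\to\infty$, the variables $\xi_j,\zeta_j$ converge jointly in law to almost surely nonzero limits, and*
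$$\sup_{\alpha>0}\Big\|\frac{w_m(\alpha)}{\sqrt K}-\sum_{j=1}^d\frac{\xi_j}{K\lambda_j(\bar\lambda_j-u)^{2\tau}+\zeta_j}\,e_j\Big\|\to0\quad\text{in probability}. \tag{3.5}$$
*Consequently, the rescaled trajectory $\{w_m(\alpha)/\sqrt K:\alpha>0\}$ is within Hausdorff distance $o_P(1)$ of the union of the $d$ segments from $0$ to $(\xi_j/\zeta_j)e_j$.*

The proof is in Appendix E. The task optima and the ERM solution stay bounded, while the MAML solution makes an excursion of length of order $\sqrt K$ along each principal axis. In fixed dimension the excursions occupy shrinking intervals of $\alpha$, which the optimal rate may or may not meet. In regime (i) of Corollary 1 the resonances overlap, and the optimal rate cannot avoid them.

## 4 RELATED WORK

The model, the optimal rate and the distance $\mathcal F_t$ come from Zou et al. (2022). Our results do not conflict with their small-$\alpha$ theorem. They show that its conclusion can reverse at the optimal rate. The view of MAML as a reweighted quadratic problem, as in (2.1), is developed by Gao & Sener (2020), Collins et al. (2020) and Charles & Konečný (2021). Collins et al. observe that MAML gives little weight to tasks that adaptation solves easily. Resonance is a direction-wise form of this effect, in which all tasks discount nearly the same direction.

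Exact asymptotics for the statistical error of meta-learning are available for isotropic Gaussian inputs (Bai et al., 2021; Bernacchia, 2021; Chen & Chen, 2022). Bernacchia also shows that the best training rate can differ from the test rate. The effect studied here needs anisotropy: the numerator $b$ in (3.1) vanishes when $\Sigma=uI$. For general covariances, Huang et al. (2022) give upper and lower risk bounds for MAML trained by SGD. Their condition on the rate reads $2|\alpha|\lambda_d<1$ in our notation, which excludes the optimal rate by Proposition 1. Chen et al. (2022) bound the risk of the minimum-norm solution in the overparameterized regime.

Closest to our question is the work of Gao & Sener (2020), who argue that joint training can have a smaller statistical error than MAML. Their upper bound on the parameter error of MAML scales with $1/\lambda_{\min}(\Sigma(I-2\alpha\Sigma)^2)$, so it gives no information at exact resonance. They, and Huang et al., also compute the $1/K$ correction to the expected one-step weight matrix, which is the population counterpart of $c$. We show that the error itself diverges, and we obtain its rate and constant for every $N\ge2$. We know of no earlier lower bound that grows with the sample size at the optimal rate.

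## 5 EXAMPLES

Both examples use Gaussian features and $\tau=1$. The numbers are evaluations of our formulas; we report no simulations. At $\alpha^*_{lim}$,
$$u=\frac{\operatorname{tr}\mathbb E[H_1H_1'H_1]}{\operatorname{tr}\mathbb E[H_1H_1']}=\frac{\operatorname{tr}\Sigma^3}{\operatorname{tr}\Sigma^2}+O(\gamma). \tag{5.1}$$
Indeed, on expanding around $\Sigma$, the linear terms have mean zero and Lemma 1 bounds the others.

**Example 1** (Uniform spectrum). Let $\lambda_j=1+(j-\frac12)/d$. Then $u_\infty=45/28$, $\beta_0=7/3$ and $\beta_1=807/3136$. For $d\ll K\ll d^3$, Corollary 1 gives
$$\mathcal E_0(w_m(\alpha^*_{lim}))=(C_1+o_P(1))\sqrt{K/(\rho d)},\qquad C_1=\frac{\pi\beta_1}{2u_\infty\beta_0^{3/2}}\approx0.071 .$$
Now let $K\gtrsim d^3$ and let $d$ be a multiple of $28$. By (5.1), $u=45/28+O(d^{-2})$, so $\Delta\sim1/(2d)$. The excess distance therefore peaks at order $d$ when $K\asymp d^3$.

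For $K\gg d^3$, apply dominated convergence to (3.1) and use $\sum_{m\in\mathbb Z}(m+\frac12)^{-4}=\pi^4/3$. This gives
$$\Psi_2(u)\sim\frac{\pi^4\beta_1}{3u_\infty}\cdot\frac{\rho d^4}K\approx5.2\,\frac{\rho d^4}K .$$
Hence the threshold $d^4$ is attained at the optimal rate. In this example $\Sigma$ has condition number below $2$, and the population inner step contracts by a factor tending to $17/45$. The divergence thus requires neither ill-conditioned features nor an unstable inner loop.

**Example 2** (Three features). Let $\Sigma=\operatorname{diag}(5,9,10)$. Then $\operatorname{tr}\Sigma^3/\operatorname{tr}\Sigma^2=1854/206=9=\lambda_2$. By (5.1), $K(\bar\lambda_2-u)^2=O_P(1)$ at the optimal rate. For each fixed $N\ge2$, Theorem 2 gives $\|w_m(\alpha^*_{lim})\|\asymp_P\sqrt K$, whereas $w_r\to\bar a$.

## 6 CONCLUSION

In mixed linear regression, the rate that minimizes the risk of MAML can send its initialization far from the task optima. We identified the cause as a resonance with the feature spectrum and computed its size. Closeness to the task optima therefore cannot in general explain the low risk of optimally tuned MAML. The results are asymptotic, and they concern the exact minimizer with noiseless labels. We have not analyzed early stopping of the outer loop or nonlinear models.

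## A NOTATION AND LEMMAS

**Notation** Constants $C$ do not depend on $d,K,N$ or $u$, and all order symbols are uniform in $u$. Put
$$E_i=H_i-\Sigma,\quad E_i'=H_i'-\Sigma,\quad \bar E=\langle E_i\rangle,\quad D_i=E_i-\bar E,\quad T=\Sigma-uI .$$
For a family of matrices, $X_i=\mathbf O(\varepsilon)$ means that $\langle\sup_u\|X_i\|^q\rangle^{1/q}=O_P(\varepsilon)$ for every fixed $q\ge1$. By Hölder's inequality, $\mathbf O(\varepsilon)\mathbf O(\varepsilon')=\mathbf O(\varepsilon\varepsilon')$. Working with such averages avoids any restriction on $N$.

Given a width $\delta$, let $P=P_u$ be the spectral projection of $\Sigma$ for $[u-\delta,u+\delta]$, and let $P^\perp=I-P$. Then $\|TP\|\le\delta$. For symmetric $G$ and unit $v$, the identity $v^\top Gv=v^\top PGPv+(P^\perp v)^\top G(v+Pv)$ gives
$$|v^\top Gv|\le\|PGP\|+2\|G\|\,\|P^\perp v\|. \tag{A.1}$$

In the setting of Section 3.1, let $\epsilon_d$ be the supremum distance between $F$ and the empirical distribution function of the $\lambda_j$. Since $F$ is continuous, $\epsilon_d\to0$. In that setting we choose
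$$s=\max\{\epsilon_d^{1/2},\gamma^{1/(2\tau)}\},\qquad \delta=s^{1/4}. \tag{A.2}$$
Then $\delta\to0$ and $\sqrt\gamma=o(\delta^\tau)$. Every interval of length $3\delta$ contains at most $C\delta d$ of the $\lambda_j$. Assumption 3 also gives $b\asymp c\asymp\gamma$ uniformly on $J$.

**Lemma 1** (Vershynin, 2012, Theorem 5.39 and Remark 5.40). *Let $y_1,\dots,y_n$ be i.i.d. sub-gaussian vectors in $\mathbb R^r$. For each $z\ge0$, with probability at least $1-2e^{-z^2/C}$,*
$$\Big\|\frac1n\sum_ky_ky_k^\top-\mathbb Ey_1y_1^\top\Big\|\le\max(\theta,\theta^2),\qquad \theta=\frac{C\sqrt r+z}{\sqrt n}.$$
*Here $C$ depends only on a bound for the sub-gaussian norm. Integrating the tail, if $r\le n$, the $L^q$ norm of the left side is at most $C_q\sqrt{r/n}$.*

With Markov's inequality, Lemma 1 gives $E_i,E_i',D_i=\mathbf O(\sqrt\gamma)$ under Assumption 2.

**Lemma 2** (Fluctuations in a spectral window). *In the setting of Section 3.1, uniformly in $u\in J$, we have $\|P\bar EP\|=o_P(\sqrt\gamma)$ and*
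$$\|P(\langle D_i\Sigma T^{2\tau-2}D_i\rangle-cI)P\|=o_P(\gamma),\qquad \|P(\langle D_i\Sigma^2T^{4\tau-2}D_i\rangle-bI)P\|=o_P(\gamma). \tag{A.3}$$

*Proof.* Choose $O(1/\delta)$ intervals of length $3\delta$ such that each $[u-\delta,u+\delta]$ lies in one of them. Let $\Pi$ range over the corresponding spectral projections of $\Sigma$. Their ranks are at most $C\delta d$. We bound the $L^4$ norm of a maximum over $\Pi$ by $C\delta^{-1/4}$ times the largest individual $L^4$ norm. Lemma 1 then gives $\mathbb E\max_\Pi\|\Pi\bar E\Pi\|\le C\delta^{1/4}\sqrt\gamma$, which proves the first claim.

Next let $M=\Sigma^l$ with $0\le l\le4\tau$. For $n\ge K$ independent copies of $x$, put $Z_k=x_kx_k^\top-\Sigma$ and $E=n^{-1}\sum_kZ_k$. We claim that, uniformly in $n\ge K$,
$$\mathbb E\max_\Pi\big\|\Pi\big(EME-n^{-1}\operatorname{tr}(\Sigma M)\,\Sigma\big)\Pi\big\|=o(\gamma). \tag{A.4}$$

*Off-diagonal terms.* We use the standard decoupling by a random subset (see Vershynin, 2018, Section 6.1). Let $S$ be a uniformly random subset of $[n]$, and put $Z_S=\sum_{k\in S}Z_k$. Then
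$$\sum_{k\ne k'}Z_kMZ_{k'}=4\,\mathbb E_S[Z_SMZ_{S^c}].$$
Fix $S$ and condition on $Z_{S^c}$. Let $\Pi'$ be the projection onto the sum of the ranges of $\Pi$ and $MZ_{S^c}\Pi$. Its rank is at most $C\delta d$, and
$$\|\Pi Z_SMZ_{S^c}\Pi\|\le C\|\Pi'Z_S\Pi'\|\,\|Z_{S^c}\|.$$
By Jensen's inequality, a partial sum of independent centered matrices has no larger $L^4$ norm than the full sum. So Lemma 1 bounds the conditional $L^4$ norm of $\|\Pi'Z_S\Pi'\|$ by $C\sqrt{\delta dn}$, and the $L^4$ norm of $\|Z_{S^c}\|$ by $C\sqrt{dn}$. Average over $S$, divide by $n^2$ and maximize over $\Pi$. The off-diagonal terms contribute at most $C\delta^{1/4}d/n=o(\gamma)$ to (A.4).

*Diagonal terms.* Put $\chi_k=(x_k^\top Mx_k-\operatorname{tr}\Sigma M)/d$, so that $\mathbb E\chi_k^2=o(1)$ by Assumption 2. Expanding gives
$$\frac1n\sum_kZ_kMZ_k-\operatorname{tr}(\Sigma M)\Sigma=\frac dn\sum_k\chi_kx_kx_k^\top+\operatorname{tr}(\Sigma M)E-\Sigma M\Sigma-EM\Sigma-\Sigma ME .$$
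We need the right side to have expected norm $o(d)$. Its last four terms contribute $O(d\sqrt\gamma+1)$. It remains to show that
$$\mathbb E\Big\|\frac1n\sum_k|\chi_k|x_kx_k^\top\Big\|=o(1).$$

A $1/2$-net of the sphere gives $\Pr(\|x\|>y)\le2\cdot5^de^{-y^2/C}$. Hence $\mathbb E[\|x\|^4\mathbf 1\{\|x\|^2>C_0d\}]=o(1)$ for a large constant $C_0$. The terms with $\|x_k\|^2>C_0d$ satisfy $|\chi_k|\le C\|x_k\|^2/d$, so they contribute $o(1)$.

The other terms have $|\chi_k|\le C$. The vectors $y_k=|\chi_k|^{1/2}\mathbf 1\{\|x_k\|^2\le C_0d\}\,x_k$ are therefore uniformly sub-gaussian. By the Cauchy–Schwarz inequality, $\|\mathbb Ey_ky_k^\top\|\le C(\mathbb E\chi_k^2)^{1/2}=o(1)$. By Lemma 1, their empirical second moment matrix differs from this mean by $O(\sqrt\gamma)$ in expected norm. This proves (A.4).

Finally, $\langle D_iMD_i\rangle=\langle E_iME_i\rangle-\bar EM\bar E$. Apply (A.4) with $n=K$ and $n=NK$, and use $\|P\Sigma P-uP\|\le\delta$. This gives
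$$P\langle D_iMD_i\rangle P=\frac{\rho u}K\operatorname{tr}(\Sigma M)P+o_P(\gamma).$$
Both $\Sigma T^{2\tau-2}$ and $\Sigma^2T^{4\tau-2}$ are linear combinations of the $\Sigma^l$ with coefficients bounded on $J$. Hence (A.3) follows. $\square$

The next lemma is a quadratic residual bound in the spirit of Mathias (1998). Weyl's inequality alone would lose the constant in Theorem 1 when $\tau=1$ and $N$ is fixed.

**Lemma 3** (Pooled eigenvalues). *In the setting of Section 3.1, $\max_j|\bar\lambda_j-\lambda_j|=o_P(\sqrt\gamma)$.*

*Proof.* Take $P=P_{\lambda_j}$ and a unit vector $v\in\operatorname{span}(e_1,\dots,e_j)$. Put $y=\|P^\perp v\|$. By (A.1),
$$v^\top(\bar H-\lambda_jI)v\le-\delta y^2+\|P\bar EP\|+2\|\bar E\|y\le\|P\bar EP\|+\|\bar E\|^2/\delta .$$
By Lemma 2 and $\sqrt\gamma=o(\delta)$, the right side is $o_P(\sqrt\gamma)$ uniformly in $j$. The min-max principle gives the upper bound on $\bar\lambda_j-\lambda_j$. The same argument on $\operatorname{span}(e_j,\dots,e_d)$ gives the lower bound. $\square$

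The last lemma serves both theorems, so it has its own hypotheses.

**Lemma 4** (Expansion of the weights). *Suppose that $\gamma,\delta\to0$, $\sqrt\gamma=o(\delta^\tau)$ and $E_i,E_i'=\mathbf O(\sqrt\gamma)$. Suppose also that $u$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded.*

*(a) We have $W_i-\bar W=\mathbf O(\sqrt\gamma)$ and $(W_i-\bar W)P=\Sigma T^{2\tau-1}D_iP+\mathbf O(\delta\sqrt\gamma)$.*

*(b) Let $c=c(u)\asymp_P\gamma$ be any positive scalar, possibly random, that satisfies the first relation in (A.3). Put $\Gamma=\bar H(\bar H-uI)^{2\tau}+cI$. Uniformly in unit vectors $v$,*
$$v^\top\bar Wv=(1+o_P(1))\,v^\top\Gamma v\asymp_P\|T^\tau v\|^2+\gamma. \tag{A.5}$$

*Proof.* Put $A_i=(H_i-uI)^\tau$ and $\partial(X)=\sum_{k=0}^{\tau-1}T^{\tau-1-k}XT^k$. Expanding the products gives
$$A_i=T^\tau+\partial(E_i)+\mathbf O(\gamma),$$
$$W_i=\Sigma T^{2\tau}+T^\tau\Sigma\,\partial(E_i)+\partial(E_i)\Sigma T^\tau+T^\tau E_i'T^\tau+\mathbf O(\gamma).$$
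Subtracting the average over $i$ gives $W_i-\bar W=\mathbf O(\sqrt\gamma)$. Now multiply by $P$ on the right. Every linear term that ends in $TP$ is $\mathbf O(\delta\sqrt\gamma)$, and $\gamma=o(\delta\sqrt\gamma)$. The only remaining term is $\Sigma T^{2\tau-1}D_iP$. This proves (a).

For (b), put $\bar A=\langle A_i\rangle$ and $A=(\bar H-uI)^\tau$. Both equal $T^\tau+\partial(\bar E)+O_P(\gamma)$. Therefore
$$\|\bar A-A\|=O_P(\gamma),\qquad \|A-T^\tau\|=O_P(\sqrt\gamma),$$
$$A_i-\bar A=\mathbf O(\sqrt\gamma),\qquad (A_i-\bar A)P=T^{\tau-1}D_iP+\mathbf O(\delta\sqrt\gamma).$$
Let $m=\|T^\tau v\|^2+\gamma$. Then $m\asymp_P\|Av\|^2+\gamma\asymp_Pv^\top\Gamma v$. We have the exact decomposition
$$\bar W-\Gamma=\langle A_iE_i'A_i\rangle+(\bar A\Sigma\bar A-A\bar HA)+G,\qquad G=\langle(A_i-\bar A)\Sigma(A_i-\bar A)\rangle-cI .$$
We bound the three quadratic forms at $v$ in absolute value. The first is at most
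$$2\big\langle\|E_i'\|\,(\|T^\tau v\|^2+\|A_i-T^\tau\|^2)\big\rangle=O_P(\sqrt\gamma)\,m .$$
The second is at most
$$O_P(1)\big(\gamma\|Av\|+\gamma^2+\sqrt\gamma\|Av\|^2\big)=O_P(\sqrt\gamma)\,m.$$
For the third, $\|G\|=O_P(\gamma)$, and the hypothesis on $c$ gives $\|PGP\|=o_P(\gamma)$. Also $\|P^\perp v\|\le\delta^{-\tau}\|T^\tau v\|\le\delta^{-\tau}\sqrt m$. By (A.1) and $\gamma\le m$,
$$|v^\top Gv|\le o_P(\gamma)+O_P(\sqrt\gamma\,\delta^{-\tau})\,m=o_P(1)\,m .$$
Adding the three bounds proves (A.5). $\square$

## B PROOF OF THEOREM 1

**Proof Sketch** There are four steps.

1. Identify the eigenvalues of $\bar W$ up to a factor $1+o_P(1)$.
2. Show that the eigenvectors which dominate $\operatorname{tr}\bar W^{-k}$ lie almost inside the range of $P$.
3. Replace $V$ by the scalar $b$ on these eigenvectors.
4. Replace $Q_t$ by a scalar in the same way.

**Notation for this proof** Let $(\omega_j,v_j)$ be orthonormal eigenpairs of $\bar W$, and put $S_k=d^{-1}\sum_j\omega_j^{-k}$ for $k=1,2$.

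*Proof.* *Step 1.* Lemma 2 verifies the hypothesis of Lemma 4(b). By (A.5) and the min-max principle, the $\omega_j$ can be labelled so that
$$\omega_j=(1+o_P(1))\big(\bar\lambda_j(\bar\lambda_j-u)^{2\tau}+c\big)$$
uniformly in $j$. Lemma 3 gives $(\bar\lambda_j-u)^\tau=(\lambda_j-u)^\tau+o_P(\sqrt\gamma)$. Since $c\asymp\gamma$, it follows that
$$\omega_j=(1+o_P(1))\big(\lambda_j(\lambda_j-u)^{2\tau}+c\big),\qquad bS_k=(1+o_P(1))\Psi_k(u). \tag{B.1}$$

*Step 2.* The density $\nu$ is bounded below on $J$, and $\epsilon_d\le s^2$. So $[u-s,u+s]$ contains at least $sd/C$ of the $\lambda_j$. Each of them satisfies $\lambda_j(\lambda_j-u)^{2\tau}+c\le Cs^{2\tau}$, because $\gamma\le s^{2\tau}$. Hence
$$\Psi_k(u)/\gamma\ge s^{1-2\tau k}/C\to\infty,\qquad S_k^{-1}=O_P(s^{2\tau k-1}). \tag{B.2}$$
By (A.5), $\|P^\perp v_j\|\le\delta^{-\tau}\|T^\tau v_j\|=O_P(\delta^{-\tau})\,\omega_j^{1/2}$, uniformly in $j$. Hölder's inequality, (A.2) and (B.2) now give
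$$\frac1d\sum_j\omega_j^{-k}\|P^\perp v_j\|\le O_P(\delta^{-\tau})\,S_k^{1-\frac1{2k}}=O_P\big(s^{\frac{3\tau}4-\frac1{2k}}\big)S_k=o_P(1)\,S_k. \tag{B.3}$$

*Step 3.* Lemma 4(a) and the second relation in (A.3) give $\|V\|=O_P(\gamma)$ and $\|P(V-bI)P\|=o_P(\gamma)$. By (A.1),
$$|v_j^\top Vv_j-b|\le o_P(\gamma)+O_P(\gamma)\|P^\perp v_j\|.$$
Multiply by $\omega_j^{-k}$ and average over $j$. With (B.1) and (B.3), this yields
$$d^{-1}\operatorname{tr}(V\bar W^{-k})=(b+o_P(\gamma))S_k=(1+o_P(1))\Psi_k(u). \tag{B.4}$$
By (2.2), the case $k=2$ is (3.2) at $t=0$.

*Step 4.* Let $q=(1-2\eta u)^{2t}=(1-\eta/\alpha)^{2t}$. Lemma 1 gives $\|Q_t-(I-2\eta\Sigma)^{2t}\|=O(\sqrt\gamma)$. Therefore
$$\|(Q_t-qI)v_j\|^2\le C(\delta+\|P^\perp v_j\|).$$
By (B.3), $d^{-1}\|(Q_t-qI)\bar W^{-1}\|_F^2=o_P(1)S_2$. Consequently,
$$\tfrac1d\big|\operatorname{tr}((Q_t-qI)Y)\big|\le\tfrac1d\|(Q_t-qI)\bar W^{-1}\|_F\,\|V\|\,\|\bar W^{-1}\|_F=o_P(\gamma)S_2=o_P(1)\Psi_2(u).$$
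Together with (B.2) and (B.4), this proves (3.2).

For ERM, $\bar W=\Sigma+o_P(1)$. For a fixed non-resonant $\alpha\ne0$, $\bar W=\Sigma T^{2\tau}+o_P(1)$ and $\|T^{-1}\|$ is bounded. In both cases $\|\bar W^{-1}\|=O_P(1)$ and $\|V\|=O_P(\gamma)$. Hence $\|Y\|=O_P(\gamma)$, and (2.2) gives the remaining claims. $\square$

## C PROOF OF PROPOSITION 1

*Proof.* We begin with (b). Apply (A.5) to an auxiliary sequence of task counts $N'(d)$. By the law of large numbers at each fixed $d$, we can choose $N'(d)$ so large that the auxiliary average of the weights is within $o_P(\gamma)$ of $\mathbb EW_1$. This is uniform in $u\in J$, because $W_1$ is a polynomial in $u$. Since $\mathbb EW_1$ is deterministic, (A.5) implies that, for large $d$,
$$C^{-1}(T^{2\tau}+\gamma I)\preceq\mathbb EW_1\preceq C(T^{2\tau}+\gamma I).$$

Now return to the given $N$. We have $R_\alpha=u^{-2\tau}\mathbb EW_1$. By (A.5), $R_\alpha$ and $\bar W$ are therefore comparable as quadratic forms, up to factors $O_P(1)$. Since $Y\succeq0$, (B.4) gives
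$$\mathcal R_\alpha(w_m(\alpha))\asymp_Pd^{-1}\operatorname{tr}(\bar WY)=d^{-1}\operatorname{tr}(V\bar W^{-1})=(1+o_P(1))\Psi_1(u).$$
The bound $\Psi_1\gg\gamma$ is part of (B.2). Splitting the sum (3.1) at $|\lambda_j-u|=\delta$ gives $\Psi_1\le C\delta+C\gamma\delta^{-2\tau}=o(1)$. For ERM we have $\|Y\|=O_P(\gamma)$ and $\|R_\alpha\|\le C$. This proves (b).

For (a), consider the polynomials
$$p_d(\alpha)=d^{-1}\operatorname{tr}R_\alpha,\qquad p(\alpha)=\int h(1-2\alpha h)^{2\tau}\nu(h)\,dh .$$
Both have degree $2\tau$. By Lemma 1 and Assumption 3, the coefficients of $p_d$ converge to those of $p$. Hence $p_d\to p$ locally uniformly, and the $p_d$ are uniformly coercive for large $d$.

The function $u\mapsto\int h^2(h-u)^{2\tau-1}\nu(h)\,dh$ is strictly decreasing, positive at $\lambda_-$ and negative at $\lambda_+$. So it has a unique root $u_\infty\in(\lambda_-,\lambda_+)$, and $p'(1/(2u_\infty))=0$. As $p$ is strictly convex, any sequence of rates with $p_d(\alpha)\le\min p_d+o(1)$ converges to $1/(2u_\infty)$. This applies to $\alpha^*_{lim}$, which is thus resonant for large $d$.

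Finally,
$$\frac{\mathbb E_a\mathcal L_m(w_m(\alpha),\alpha)}{d\sigma_a^2(1+1/N)}=p_d(\alpha)+\frac{\mathcal R_\alpha(w_m(\alpha))}{N+1}.$$
The last term is always nonnegative, and it is $o_P(1)$ at $\alpha^*_{lim}$ by (b). Therefore $p_d(\alpha^*(N,K))\le\min p_d+o_P(1)$, and $\alpha^*(N,K)$ has the same limit in probability. $\square$

## D PROOF OF COROLLARY 1

*Proof.* By Theorem 1 and Proposition 1, it suffices to evaluate $\Psi_k$. Here $\epsilon_d=1/(2d)$ and $\lambda_{j+1}-\lambda_j\asymp1/d$. Also $b\sim\rho\gamma u_0\beta_1$ and $c\sim\rho\gamma u_0\beta_0$.

(i) Put $\ell=(c/u)^{1/(2\tau)}$. Then $\ell\to0$, and $K\ll d^{2\tau+1}$ gives $\ell d\to\infty$. We have
$$\Psi_k=\frac b{c^k}\cdot\frac1d\sum_jg(\lambda_j),\qquad g(h)=\Big(1+\frac hu\Big(\frac{h-u}\ell\Big)^{2\tau}\Big)^{-k}.$$
On $(0,\infty)$, the function $g$ takes values in $[0,1]$ and has three monotone pieces. Integration by parts therefore gives
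$$\Big|\frac1d\sum_jg(\lambda_j)-\int g(h)\nu(h)\,dh\Big|\le3\epsilon_d=o(\ell).$$
Substitute $h=u+\ell y$. Dominated convergence yields
$$\Psi_k\sim\frac{b\,\ell\,\nu(u_0)}{c^k}\int_{\mathbb R}\frac{dy}{(1+y^{2\tau})^k}.$$
For $k=2$ this is (3.3). For $k=1$ it has order $\gamma^{1/(2\tau)}$.

(ii) Now $\gamma\lesssim d^{-2\tau}$ and $\Delta\lesssim1/d$. An eigenvalue nearest to $u$ contributes to $\Psi_2$ a term of order
$$\frac{\gamma}{d\,(\Delta^{2\tau}+\gamma)^2}\gtrsim\frac{d^{4\tau}}K .$$
The $m$-th nearest of the remaining eigenvalues is at distance at least $m/(Cd)$ from $u$. Together they contribute at most $C(\gamma/d)\sum_{m\ge1}(d/m)^{4\tau}\le Cd^{4\tau}/K$. This proves (3.4). $\square$

## E PROOF OF THEOREM 2

*Proof.* By the central limit theorem, $E_i,E_i'=O_P(K^{-1/2})$, and the matrices $\sqrt KE_i$ converge jointly to independent centered Gaussian matrices $G_i$. The vector $G_ie_j$ has the covariance of $(e_j^\top x)x$. The component of $(e_j^\top x)x$ orthogonal to $e_j$ has mean zero, and by hypothesis it is not almost surely zero. Since $N\ge2$, it follows that $T_j(G_1-\langle G_i\rangle)e_j\ne0$ almost surely.

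The limit of $\zeta_j$ is therefore positive. Given the $G_i$, the limit of $\xi_j$ is a nonzero linear form in $(a_1,\dots,a_N)$. This vector has a density, so that limit is almost surely nonzero. In particular, $\zeta_j\asymp_P1$ and $|\xi_j|\asymp_P1$.

First let $u>0$ lie outside $U=[\lambda_1/2,2\lambda_d]$. With probability tending to one, all eigenvalues of all $W_i$ are then within constant factors of $(1+u)^{2\tau}$, simultaneously for all such $u$. Hence $w_m(\alpha)=O_P(1)$ uniformly. The sum in (3.5) is $O_P(1/K)$, so (3.5) holds on this range.

Now let $u\in U$, and let $\lambda_j$ be an eigenvalue nearest to $u$. Take $\delta=K^{-1/(4\tau)}$ and $c=\zeta_j/K$. For large $K$, the projection $P$ is either $0$ or $e_je_j^\top$. In the second case $\|T-T_j\|\le\delta$, so
$$e_j^\top\langle D_i\Sigma T^{2\tau-2}D_i\rangle e_j=c+O_P(\delta/K).$$
Thus Lemma 4 applies in both cases. Put
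$$L_k(u)=\big(K\lambda_k(\bar\lambda_k-u)^{2\tau}+\zeta_k\big)^{-1}.$$
Since $\|(K\Gamma)^{-1}\|\le1/\zeta_j$, (A.5) gives $(K\bar W)^{-1}=(K\Gamma)^{-1}+o_P(1)$.

The eigenprojections of $\bar H$ converge in probability to those of $\Sigma$. For $k\ne j$, both $L_k(u)$ and the eigenvalue of $(K\Gamma)^{-1}$ associated with $\bar\lambda_k$ are $O_P(1/K)$. Therefore $(K\bar W)^{-1}=L_j(u)e_je_j^\top+o_P(1)$. By Lemma 4(a), the vector $z=\sqrt K\langle(W_i-\bar W)a_i\rangle$ is $O_P(1)$. Hence
$$\frac{w_m(\alpha)-\bar a}{\sqrt K}=(K\bar W)^{-1}z=L_j(u)\,(e_j^\top z)\,e_j+o_P(1).$$
If $P=e_je_j^\top$, then $e_j^\top z=\xi_j+O_P(\delta)$ by Lemma 4(a). If $P=0$, then $|\bar\lambda_j-u|\ge\delta/2$ on the event $\|\bar E\|\le\delta/2$, whose probability tends to one. In that case $L_j(u)=O_P(K^{-1/2})$. Either way, the right side is $L_j(u)\xi_je_j+o_P(1)$, uniformly in $u\in U$. This proves (3.5).

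At each $u$, all terms of the sum in (3.5) except at most one are uniformly $o_P(1)$, and $0<\zeta_jL_j(u)\le1$. So the rescaled trajectory lies within $o_P(1)$ of the union of the segments. Conversely, as $u$ runs from $\bar\lambda_j$ to $\bar\lambda_j+\delta$, the quantity $\zeta_jL_j(u)$ decreases continuously from $1$ to $o_P(1)$. Every point of the $j$-th segment is therefore within $o_P(1)$ of the rescaled trajectory. $\square$
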